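# Private Near Neighbor Counting in High Dimensions with Optimal Error in Time $n^{1+O(1/c^2)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In approximate near neighbor counting, a data structure on $n$ points of $\mathbb R^d$ estimates how many points lie within distance $r$ of a query, and may also count points up to distance $cr$. Andoni, Indyk, Mahabadi and Narayanan gave a differentially private structure with small multiplicative error and additive error $n^{\Theta(1/c^2)}$. We show that for $c>3$ the true additive error is the logarithm of this quantity. For $m$ queries and any constant multiplicative error, it is
$$\Theta\left(\frac1\epsilon\left(\frac{\log n}{c^2}+\log m\right)\right),$$
with absolute constants when $c\ge4$. The upper bound satisfies pure differential privacy and uses near-linear space, $n^{1+O(1/c^2)}$ preprocessing time and $n^{O(1/c^2)}$ query time. A second structure lowers the query time to $n^{o(1)}$ and still has logarithmic error. Some restriction on $c$ is necessary: for $c\le1.01$ and polynomially many queries, the error must be $\Omega(\log^2n/\epsilon)$.

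## 1 Introduction

Differential privacy (DP) [DMNS06] limits how much one record can influence what an algorithm publishes. A basic object to publish is a data structure for *range counting*, from which anyone can estimate how many records fall in a given range. For Euclidean balls, discrepancy arguments show that a purely additive error has to be polynomial in the size of the dataset [MN12].

Huang and Yi [HY21] therefore studied a relaxation, $(c,r)$*-near neighbor counting*, in which points at distance between $r$ and $cr$ from the query may be counted or ignored. We call a number $y$ an $(\alpha,E)$*-accurate* answer to a query $q$ on a dataset $X$ if
$$(1-\alpha)\,|X\cap B(q,r)|-E\ \le\ y\ \le\ (1+\alpha)\,|X\cap B(q,cr)|+E .$$

The error in [HY21] is exponential in the dimension. Andoni, Indyk, Mahabadi and Narayanan [AIMN23, Theorem 1.1] removed this dependence. For $m$ non-adaptive queries they obtain $\alpha=o(1)$ and, up to logarithmic factors in $m$ and $1/\delta$,
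$$E=n^{\rho_0+o(1)}/\epsilon,\qquad \rho_0=\frac{4c^2}{(c^2+1)^2}.$$
Their preprocessing time is $n^{1+o(1)}d\log m$ and their query time is $n^{\rho_0+o(1)}d\log m$. They asked whether a tradeoff between $c$ and the error is necessary in Euclidean space.

**Our contribution.** We determine the optimal error for $c>3$, including its dependence on $c$, and attain it with running times of the kind given by locality-sensitive hashing. Throughout, $c$ and the exponents are constants, and $n$ is sufficiently large in terms of them. In the upper bounds, $r>0$, $0<\epsilon\le1$, $m\ge2$ and $1/\ln n\le\alpha\le1/2$.

**Theorem 1.1.** *Let $c>3$ and $\rho>\frac{4c^2}{(c^2-1)(c^2-9)}$. Given at most $n$ points of $\mathbb R^d$, one can build a data structure with the following properties.*

1. *(Privacy) The entire data structure is $(\epsilon,0)$-differentially private.*
2. *(Accuracy) For any $m$ queries fixed in advance, with probability at least $0.99$ all answers are $(\alpha,E)$-accurate, where*
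$$E=\frac C\epsilon\left(\rho\ln n+\frac{\ln m}{\alpha}\right).$$
3. *(Runtime) The expected preprocessing time is $n^{1+\rho+o(1)}d\log m$, and the query time is $n^{4\rho+o(1)}d\log m$. The expected size is $O((n+dn^{o(1)})\log m)$ words.*

*Here $C$ depends only on $c$ and $\rho$. If $c\ge4$ and $\rho=26/c^2$, then $C$ is an absolute constant.*

Letting $\alpha$ tend to zero gives the $1\pm o(1)$ multiplicative error of [AIMN23], and only the $\ln m$ term pays for it. The query time can also be made subpolynomial.

**Theorem 1.2.** *There are $(\epsilon,0)$-DP data structures with query time $n^{o(1)}d\log m$ that, with probability at least $0.99$, are $(\alpha,E)$-accurate on any $m$ fixed queries, with the following parameters.*

*(a) For $c>3$, the error is $E=O_c\big((\ln n+\alpha^{-1}\ln m)/\epsilon\big)$ and the expected preprocessing time is polynomial. For $c\ge4$ this time is $n^{1+O(1/c^2)}d\log m$.*

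*(b) For every $c>1$ and $\tau\in(\rho_0,1)$, the error is $E=n^\tau\ln m/\epsilon$ and the expected preprocessing time is $n^{1+o(1)}d\log m$.*

Part (b) keeps the error exponent and the preprocessing time of [AIMN23] and removes their polynomial query time. In part (a), superlinear preprocessing is hard to avoid. By duplicating one point set and querying another, such a structure solves approximate bichromatic closest pair, for which hashing takes time $n^{1+\Theta(1/c^2)}$.

Appendix C gives two extensions.

1. **$\ell_p$ balls.** For $1\le p\le2$, both theorems hold with $c^{p/2}$ in place of $c$.
2. **Near-linear preprocessing.** If only the answers are published and $c\ge8$, logarithmic error is possible with preprocessing time $nd\,(nm)^{o(1)}$ and query time $d\,(nm)^{O(1/c^2)}$.

Our last result shows that the error in Theorem 1.1 is optimal for constant $\alpha$, even under approximate DP. It also shows that this error is unattainable when $c$ is close to $1$.

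**Theorem 1.3.** *Let $n^{-1/2}\le\epsilon\le1$ and $\delta\le1/(nm)$. Suppose an $(\epsilon,\delta)$-DP algorithm publishes a data structure without seeing the queries. Suppose that for every dataset of at most $n$ points of $\mathbb R^d$ and every $m$ fixed queries, all answers are $(1/2,E)$-accurate with probability at least $2/3$.*

*(a) If $c\ge1$, $1\le m\le2^{\sqrt n}$ and $d=\lceil10\ln n\rceil$, then $E=\Omega\big(\frac1\epsilon(\frac{\ln n}{c^2}+\ln m)\big)$, with an absolute constant.*

*(b) If $c\le1.01$, then for infinitely many $n$, with $m=n^{1/3}$ and a suitable $d=O(\log n)$, we have $E=\Omega(\ln^2n/\epsilon)$.*

So a tradeoff between $c$ and the error does exist, but for large $c$ it appears in the coefficient of $\log n$. We do not determine the optimal error for $1<c\le3$, and we have not optimized the constants in the time exponents.

**Overview of the techniques.** In [AIMN23] every point lies in at most one cell. The neighbors of a query are then scattered over $n^{\rho_0}$ cells, and each of these contributes noise. We let the cells overlap. Each point lies in about $n^{\rho}$ cells, so that a single *home cell* of the query contains almost all of its neighbors.

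We then scan the cells. When the noisy count of a cell exceeds a logarithmic threshold, we *open* the cell and remove its points from all later cells. Each point pays for only one open cell, which gives privacy after subsampling. A query adds up the open cells in which its neighbors could have been removed. The noise in this sum is charged to the points in those cells, so it becomes multiplicative error. Almost all neighbors that were never removed lie in the home cell, so their number is at most about the threshold.

The cell that removes a point depends on the data. The query must therefore visit *all* cells of a typical neighbor, and *no* cell of a far point. Our main geometric lemma achieves this with lists of length $n^{O(1/c^2)}$, by means of a triangle inequality on a two-dimensional sphere.

For Theorem 1.2 we separate two cases. If the home cell is heavy, a crude count already has small relative error. If it is light, it has so few points that a second family of filters can cheaply split it into clusters of diameter $O(r)$. We release the centers of these clusters and index them non-privately.

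### 1.1 Related work

Aumüller, Boninsegna and Silvestri [ABS25] gave a simpler structure that matches [AIMN23] and can trade space and time for a smaller polynomial error. Kalavas and Psarros [KP26] study the non-private problem.

The strongest earlier error bound we know comes from general query release. For a universe $\mathcal X$ and a query family $\mathcal F$, the PREM algorithm [GGK+25] is $(\epsilon,\delta)$-DP with multiplicative error $\alpha$ and additive error
$$\tilde O\Big(\tfrac1{\alpha\epsilon}\,(\log n\,\log\tfrac1\delta)^{3/2}\sqrt{\log|\mathcal X|}\,\log|\mathcal F|\Big).$$
After dimension reduction and rounding to a grid, this gives error $\tilde O(\log^3(nm)\log^{3/2}(1/\delta)/(\alpha\epsilon))$ for every constant $c>1$, by running multiplicative weights over the whole grid. For $c>3$, our results improve on this in the error, which becomes optimal, and in the privacy, which becomes pure. For large $c$ they also give a preprocessing exponent of $1+O(1/c^2)$.

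Several of our tools are known.

- Deleting the records that contribute to an above-threshold count is due to Kaplan, Mansour and Stemmer [KMS21], with a precursor in private set cover [GLM+10]. Its pure-DP analysis through one-sided privacy and subsampling is due to Ghazi, Kamath, Kumar, Manurangsi and Sealfon [GKK+24]. Lemmas 2.2 and 3.2 reproduce their arguments.
- Gaussian filters with unequal thresholds come from [ALRW17], their product structure from [BDGL16, Chr17], and the use of the top-scoring filter from [ABS25].
- The factor $3$ has the same source as in greedy clustering with outliers [CKMN01].
- The configuration in Theorem 1.3(b) is a function-field analogue of the point–line configurations over algebraic integers that Goh and Hatami used in communication complexity (see the account in [AT26]).

## 2 Preliminaries

**Range Counting:** Datasets are multisets, and $n$ is a public upper bound on their size. Balls are closed and Euclidean. Two points are *near* if their distance is at most $r$, and *far* if it exceeds $cr$. For a multiset $S$ and a query $q$, write $s_1=|S\cap B(q,r)|$ and $s_c=|S\cap B(q,cr)|$. We assume exact real arithmetic and sampling. The proofs give multiplicative error $5\alpha$, so we rescale and assume from now on that $1/(5\ln n)\le\alpha\le1/10$.

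**Differential Privacy (DP):** Write $X+x$ for the dataset $X$ with one more point $x$.

**Definition 2.1.** *An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(X')\in T]\le e^\epsilon\,\mathbb P[\mathcal M(X)\in T]+\delta$ for all events $T$, whenever $X'=X+x$ or $X=X'+x$. It is $\kappa$-add-DP if $\mathbb P[\mathcal M(X+x)\in T]\le e^\kappa\,\mathbb P[\mathcal M(X)\in T]$ for all $X,x,T$.*

Add-DP is preserved by post-processing. Its parameters add under adaptive composition, since the bounds on the conditional probabilities multiply. Randomness chosen independently of the data may be fixed first and published.

**Lemma 2.2** ([GKK+24, Lemma 3.1]). *Let $\mathcal M$ be $5$-add-DP and $0<\epsilon\le1$. Keep each input point independently with probability $p=e^{-5}\epsilon$, and run $\mathcal M$ on the sample. This algorithm is $(\epsilon,0)$-DP.*

*Proof.* Condition on whether the added point is sampled. Adding it multiplies the probability of any event by a factor between $1-p\ge e^{-\epsilon}$ and $1-p+pe^5\le e^\epsilon$. $\square$

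Let $\mathrm{Lap}$ be the distribution with density $\frac12e^{-|z|}$, so that $\mathbb P[|\mathrm{Lap}|>t]=e^{-t}$. If a new point changes at most one entry of a vector of counts, and by at most one, then adding independent $\mathrm{Lap}$ noise to the entries is $1$-add-DP.

**Proposition 2.3.** *Let $u>0$.*

*(i) A binomial variable with mean $\mu$ exceeds $(1+\alpha)\mu+u/\alpha$ with probability at most $e^{-u}$. It is below $(1-\alpha)\mu-u/\alpha$ with probability at most $e^{-u}$.*

*(ii) A sum of at most $W$ independent $\mathrm{Lap}$ variables exceeds $\alpha W+2u/\alpha$ in absolute value with probability at most $2e^{-u}$.*

*Proof.* For $|\lambda|\le1/2$, the moment generating functions are at most $e^{\mu(\lambda+\lambda^2)}$ and $e^{2\lambda^2W}$, respectively. Apply Markov's inequality with $\lambda=\pm\alpha$ in (i) and $\lambda=\pm\alpha/2$ in (ii). $\square$

## 3 Upper Bound

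This section proves Theorem 1.1, apart from the geometric lemma, which is proved in Appendix A.

### 3.1 Setup

Consider two conditions on constants $c>1$ and $\beta>0$:
$$\text{(W)}\quad c\sqrt\beta>\sqrt{1+\beta}+1,\qquad\qquad\text{(S)}\quad c\sqrt\beta>\sqrt{1+\beta}+\sqrt{1+4\beta}.$$
The weak condition (W) is equivalent to $\beta>\frac{4c^2}{(c^2-1)^2}$. The strong condition (S) is equivalent to $c>3$ and $\beta>\frac{4c^2}{(c^2-1)(c^2-9)}$.

**Lemma 3.1 (Nested filters).** *Assume (W). There is a constant $\zeta>0$ such that the following holds for all large $N$. There are a set $V$ of $N^{O(1)}$ cells and random maps, independent of the data, that give each $x\in\mathbb R^d$ a home cell $h(x)\in V$ and lists $A(x),Q(x)\subseteq V$. The lists always satisfy $|A(x)|\le N^\beta$ and $|Q(x)|\le N^{4\beta}$. For any fixed $x$ and $q$:*

1. *If $x,q$ are near, then $h(q)\in A(x)\subseteq Q(q)$ with probability at least $1-N^{-\zeta}$.*
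2. *If $x,q$ are far, then $h(q)\notin A(x)$ with probability at least $1-1/N$.*
3. *If $x,q$ are far and (S) holds, then $A(x)$ is disjoint from $A(q)\cup Q(q)$ with probability at least $1-1/N$.*

*Time $dN^{o(1)}$ suffices to sample the maps, and to compute $h(x)$, the length of either list, or its $i$th entry. If $c\ge4$ and $\beta=25/c^2$, then (S) holds and we may take $\zeta=\beta/200$.*

### 3.2 Algorithm

We first describe one add-DP copy of the structure on an input $S$. In Section 3.4, $S$ will be a random sample of the dataset.

**Data Structure:** The main subroutine works with arbitrary lists.

> **Algorithm 1** $\mathrm{PEEL}(S,A,V,t)$
>
> **Input:** a multiset $S$, an ordered set $V$, a map $x\mapsto A(x)\subseteq V$, and a threshold $t>0$.
>
> For each $v\in V$ in order:
> 1. Let $S_v$ consist of the points $x\in S$ that have $v\in A(x)$ and have not been removed.
> 2. Draw $Z_v\sim\mathrm{Lap}$. If $|S_v|+Z_v>t$, declare $v$ *open* and remove the points of $S_v$.
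>
> **Output:** the set $O$ of open cells.

Choose $\beta<\rho$ satisfying (S), and set
$$N=n^{\rho/\beta},\qquad M=\lceil n^{1+6\rho}\rceil,\qquad t=6\rho\ln n .$$
Sample the maps of Lemma 3.1 and an independent universal hash function $H:V\to[M]$. The sets $A'(x)=H(A(x))$ and $Q'(q)=H(Q(q))$ have sizes at most $n^\rho$ and $n^{4\rho}$.

Run $\mathrm{PEEL}(S,A',[M],t)$. For each open cell $v$, draw a fresh $Z'_v\sim\mathrm{Lap}$ and set $w_v=|S_v|+Z'_v$. Publish the maps, the function $H$, and the pairs $(v,w_v)$ for $v\in O$.

**Answering a query:** Given $q$, return $\sum_{v\in Q'(q)\cap O}w_v$.

### 3.3 Analysis

**Privacy:** A point takes part in many tests, but in at most one that succeeds.

**Lemma 3.2 (Privacy).** *$\mathrm{PEEL}$ is $1$-add-DP. For a fixed output $O$, adding a point changes at most one of the multisets $S_v$ with $v\in O$, by inserting that point. Hence the structure of Section 3.2 is $2$-add-DP.*

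*Proof.* Fix $O$. In a run with this output, $S_v$ consists of the points $x$ such that $v\in A(x)$ and no earlier cell of $A(x)$ is in $O$. This condition involves only $x$ and $O$, and it holds for at most one $v\in O$. This proves the second claim.

Let $f(a)=\mathbb P[a+\mathrm{Lap}>t]$. The probability of the output $O$ is
$$\prod_{v\in O}f(|S_v|)\prod_{v\notin O}\big(1-f(|S_v|)\big).$$
We have $f(a)\le f(a+1)\le ef(a)$. Adding a point therefore multiplies the first product by at most $e$ and does not increase the second. Given $O$, releasing the weights is $1$-add-DP by the second claim. $\square$

**Accuracy:** We fix $S$ with $|S|\le n$, and one query $q$.

**Lemma 3.3 (Accuracy).** *For every $u>0$, the answer is $(3\alpha,\,2t+2u/\alpha)$-accurate on $S$, except with probability at most*
$$n/N+n^{-\rho}+N^{-\zeta}/\alpha+n^{-2\rho}+2e^{-u}.$$

*Proof.* Call a point $x\in S$ *good* if it is near $q$ and $h(q)\in A(x)\subseteq Q(q)$. Consider three events.

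1. No far point $x\in S$ has $A'(x)\cap Q'(q)\ne\emptyset$. By Lemma 3.1(3) and universality, this fails with probability at most $n/N+n\cdot n^{5\rho}/M\le n/N+n^{-\rho}$.
2. At least $(1-\alpha)s_1$ points are good. By Lemma 3.1(1) and Markov's inequality, this fails with probability at most $N^{-\zeta}/\alpha$.
3. $|Z_v|\le t$ for all $v\in Q'(q)$. This fails with probability at most $n^{4\rho}e^{-t}=n^{-2\rho}$.

Assume all three, and let $W=\sum_{v\in Q'(q)\cap O}|S_v|$. The multisets in this sum are disjoint, so the first event gives $W\le s_c$.

A good point has $A'(x)\subseteq Q'(q)$, so it is counted in $W$ if it is ever removed. Suppose some good point is never removed. Then $v_0=H(h(q))$ lies in $Q'(q)$ and is not open, and every such point belongs to $S_{v_0}$. By the third event, $|S_{v_0}|\le t-Z_{v_0}\le2t$. Thus
$$(1-\alpha)s_1-2t\le W\le s_c .$$

By the third event, every open $v\in Q'(q)$ has $|S_v|>t-Z_v\ge0$. The answer is therefore $W$ plus a sum of at most $W$ variables $Z'_v$. These are independent of the three events and of the set of summands, so Proposition 2.3(ii) finishes the proof. $\square$

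**Runtime:** We never scan all $M$ cells.

**Lemma 3.4 (Runtime).** *Given the lists, $\mathrm{PEEL}$ takes expected time $|S|+\sum_x|A(x)|+|V|e^{-t}+1$, up to logarithmic factors. In expectation it opens at most $|S|+|V|e^{-t}$ cells. The structure of Section 3.2 has expected preprocessing time $n^{1+\rho+o(1)}d$, expected size $O(n+dn^{o(1)})$, and query time $n^{4\rho+o(1)}d$.*

*Proof.* Sort the pairs $(v,x)$ with $v\in A(x)$, and process these cells explicitly. Every other cell opens independently with probability $e^{-t}/2$ and removes nothing. We list the open ones by drawing the geometrically distributed gaps between them. At most $|S|$ open cells have $S_v\ne\emptyset$, and all other open cells have $Z_v>t$. The last claims follow from $Me^{-t}\le2n$ and Lemma 3.1. $\square$

### 3.4 Amplification and Parameter Settings

Call an algorithm a $(\xi,E_0)$*-base algorithm*, for a constant $\xi>0$, if it has two properties:

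- It is $5$-add-DP.
- For all $S$ with $|S|\le n$, all $q$ and all $u>0$, its answer is $(3\alpha,E_0+2u/\alpha)$-accurate on $S$ with probability at least $1-n^{-\xi}-2e^{-u}$.

A base algorithm can reach a polynomially small failure probability, so few copies are needed. This is why $\log n$ and $\log m$ add in our bound.

**Lemma 3.5.** *From $J=O(1+\frac{\ln m}{\xi\ln n})$ copies of a $(\xi,E_0)$-base algorithm, one obtains an $(\epsilon,0)$-DP structure. With probability at least $0.99$, it is $(5\alpha,E)$-accurate on any $m$ fixed queries, where $E=O\big((JE_0+\alpha^{-1}\ln m)/\epsilon\big)$. The implicit constants are absolute.*

*Proof.* Let $\ell=\ln(100m)$ and $u=\min(\xi\ln n,4\ell)$, so that $u\ge6$ for large $n$. Let $J$ be the least odd integer that is at least $4\ell/u$. Then $Ju\le12\ell$.

Run each copy on its own sample of rate $p=e^{-5}\epsilon/J$, divide its answers by $p$, and report the median. Lemma 2.2 and composition give privacy.

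Fix a query, and apply Proposition 2.3(i) to the lower tail of $s_1$ and the upper tail of $s_c$. One rescaled answer is then $(5\alpha,(E_0+O(u/\alpha))/p)$-accurate on $X$, except with probability $5e^{-u}$. The median fails only if at least half of the copies do, which has probability at most
$$2^J(5e^{-u})^{J/2}\le e^{-uJ/4}\le\frac1{100m}.$$
A union bound over the queries completes the proof. $\square$

*Proof of Theorem 1.1.* Since $\beta<\rho$ and $1/\alpha\le5\ln n$, the first four terms in Lemma 3.3 sum to at most $n^{-\xi}$ for some $\xi=\xi(c,\rho)>0$. We therefore have a $(\xi,12\rho\ln n)$-base algorithm, with
$$JE_0=O\big(\rho\ln n+(\rho/\xi)\ln m\big).$$
Lemmas 3.4 and 3.5 give the three properties.

For $c\ge4$ and $\rho=26/c^2$, take $\beta=25/c^2$. Then $n/N=n^{-0.04}$ and $N^{-\zeta}=n^{-\rho/200}$. As $\rho<2$, we may take $\xi=\rho/400$, which makes $C$ absolute. $\square$

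## 4 Faster Queries

We now prove Theorem 1.2. By Lemma 3.5, it suffices to give base algorithms. Constants in this section may depend on $c$ and $\tau$, except in exponents written $O(1/c^2)$.

### 4.1 Coarse counts

Suppose $|V|=n^{O(1)}$ and all lists $A(x)\subseteq V$ have length at most an integer $L$. Let $a_v=|\{x\in S:v\in A(x)\}|$.

**Lemma 4.1.** *A $1$-add-DP algorithm outputs a sparse table $\hat a$ such that, with probability at least $1-3/n$,*
$$|\hat a_v-a_v|\le\alpha a_v+E_1\quad\text{for all }v,\qquad\text{where } E_1=3L\ln(n|V|)/\alpha .$$
*It reads at most one list entry per point, and otherwise takes expected time $\tilde O(n)$.*

*Proof.* Let $t_0=\ln(n|V|)$. Each point draws $i\in[L]$ uniformly and votes for the $i$th cell of its list, if there is one. Add $\mathrm{Lap}$ noise to each tally, replace the values that are at most $t_0$ by zero, and multiply by $L$. A point casts at most one vote, which gives privacy. Cells without votes are simulated as in Lemma 3.4.

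The tally of $v$ is binomial with mean $a_v/L$. By Proposition 2.3(i) and a union bound, with probability at least $1-3/n$, every tally is within $\alpha a_v/L+t_0/\alpha$ of its mean and every noise term is at most $t_0$ in absolute value. Noise and thresholding then change a tally by at most $2t_0$. $\square$

*Proof of Theorem 1.2(b).* Choose $\tau_0\in(\rho_0,\tau)$. Then $\beta=\tau_0/(1-\tau_0)$ exceeds $\rho_0/(1-\rho_0)=4c^2/(c^2-1)^2$, so (W) holds. Apply Lemma 3.1 with $N=n^{1-\tau_0}$ and Lemma 4.1 with $L=\lceil n^{\tau_0}\rceil$. Answer $q$ by $\hat a_{h(q)}$.

In expectation, at most $n^{\tau_0}$ far points contribute to $a_{h(q)}$. By Markov's inequality, with probability $1-n^{-\Omega(1)}$,
$$(1-\alpha)s_1\le a_{h(q)}\le s_c+n^{(\tau_0+\tau)/2}.$$
This is a base algorithm with $E_0=O(n^{(\tau_0+\tau)/2})$ and the required running times. $\square$

### 4.2 Logarithmic error for $c\ge100$

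Apply Lemma A.1 with $c'=c/2$ and $N=n$. At a cost of $1/n$ in the failure probability, we may assume that all points are unit vectors in $\mathbb R^D$ with $D=O(\log n)$. Near now means distance at most a constant $\phi\le1$, and far means distance more than $c\phi/2$. The counts $s_1$ and $s_c$ refer to these radii.

Let $\rho=64/c^2$. Take three independent families $(V_i,h_i,A_i)$ from Lemma 3.1, with the following parameters.

| Family | Near radius | Far radius | $\beta$ | $N$ |
|---|---|---|---|---|
| 1 | $\phi$ | $c\phi/2$ | $32/c^2$ | $n^2$ |
| 2 | $\phi$ | $4\phi$ | $25/16$ | $n^{4\rho}$ |
| 3 | $15\phi$ | $0.3c\phi$ | $20000/c^2$ | $n^2$ |

Family 2 satisfies (S). Families 1 and 3 satisfy (W), because $\beta=8/k^2$ does so for every ratio $k\ge2$ of the radii. Put $b=\ln(n|V_1||V_2|)$ and $t=b+(2D+2b)/\phi$. Both are $O(\log n)$.

**Data Structure:**

1. Compute $\hat a$ for the lists $A_1$ by Lemma 4.1, with $L=\lceil n^\rho\rceil$. Call $v\in V_1$ *heavy* if $\hat a_v\ge E_1/\alpha$, and *light* otherwise.
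2. Run $\mathrm{PEEL}$ on $V_1\times V_2$ with threshold $t$ and lists $A(x)=\{v\in A_1(x):v\text{ light}\}\times A_2(x)$.
3. For each open cell $g$, let $y_g$ be the unit vector in the direction of $\sum_{x\in S_g}x+\eta_g$, where $\eta_g\in\mathbb R^D$ has density proportional to $e^{-\|\eta\|}$.
4. Let $S'_g=S_g\cap B(y_g,14\phi)$. *Keep* $g$ if $|S'_g|+\mathrm{Lap}>b$.
5. For each kept $g$, set $w_g=|S'_g|+\mathrm{Lap}$, with fresh noise.
6. In a sparse table indexed by $V_3$, add each $w_g$ to all entries in $A_3(y_g)$.

**Answering a query:** If $h_1(q)$ is heavy, return $\hat a_{h_1(q)}$. Otherwise return the entry of the table from Step 6 at $h_3(q)$.

**Privacy:** Given the earlier outputs, each of Steps 1–5 is $1$-add-DP. For Steps 3–5, Lemma 3.2 shows that a new point affects only one open cell. It changes that cell's vector sum by a unit vector and its count by at most one. Step 6 is post-processing.

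**Accuracy:** Imagine that the noise of Steps 2–4 is drawn for every $g\in V_1\times V_2$. The norm $\|\eta_g\|$ has the Gamma distribution with shape $D$, so $\mathbb E e^{\|\eta_g\|/2}=2^D$ and $\mathbb P[\|\eta_g\|>2D+2b]\le e^{-b}$. With probability at least $1-6/n$, the following all hold:

- the conclusion of Lemma 4.1;
- every Laplace variable in Steps 2 and 4 is at most $b$ in absolute value;
- every $\|\eta_g\|$ is at most $2D+2b$.

On this event every open cell has $|S_g|>(2D+2b)/\phi\ge2b$, so at most $n$ cells are open. Every kept cell has $S'_g\ne\emptyset$. Every light cell has $a_v=O(E_1/\alpha)\le n^{2\rho}$.

*The heavy case.* By Lemma 3.1 and Markov's inequality, $a=a_{h_1(q)}$ lies in $[(1-\alpha)s_1,s_c]$ with probability $1-n^{-\Omega(1)}$. If $h_1(q)$ is heavy, its estimate $\hat a$ satisfies $|\hat a-a|\le\alpha a+\alpha\hat a$. Hence $(1-3\alpha)s_1\le\hat a\le(1+3\alpha)s_c$.

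*The light case.* Let $W$ be the sum of $|S'_g|$ over the kept cells $g$ with $h_3(q)\in A_3(y_g)$. Family 3 is independent of Steps 1–5. Except with probability $1/n$, all these cells therefore have $\|y_g-q\|\le0.3c\phi$. Since $0.3c+14\le c/2$, we get $W\le s_c$.

For the lower bound, call a near point $x$ *good* if:

(i) $h_1(q)\in A_1(x)$ and $h_2(q)\in A_2(x)$;

(ii) every $x'\in S$ with $A(x')\cap A(x)\ne\emptyset$ is within $4\phi$ of $x$;

(iii) if $x\in S'_g$ for an open cell $g$, then $h_3(q)\in A_3(y_g)$.

Each condition fails with probability $n^{-\Omega(1)}$. For (i) this is Lemma 3.1(1). For (iii), condition on Steps 1–5 and apply the same statement, since $\|y_g-q\|\le15\phi$. For (ii), condition on Family 1 and on a successful Step 1. At most $Ln^{2\rho}$ points share a light cell with $x$. By Lemma 3.1(3) for Family 2, the failure probability is at most $Ln^{2\rho}/n^{4\rho}\le2n^{-\rho}$. By Markov's inequality, at least $(1-\alpha)s_1$ points are good with probability $1-n^{-\Omega(1)}$.

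Suppose a good point $x$ is removed by the cell $g$. By (ii), the mean of $S_g$ is within $4\phi$ of $x$. The noise moves this mean by $\|\eta_g\|/|S_g|\le\phi$. Normalizing a vector at most doubles its distance to a unit vector, so $\|y_g-x\|\le10\phi$. It follows that $S'_g=S_g$ and that $g$ is kept. By (iii), $x$ is counted in $W$.

If $h_1(q)$ is light, every good point has the cell $(h_1(q),h_2(q))$ in its list. As in Lemma 3.3, at most $t+b$ good points are never removed. Hence $W\ge(1-\alpha)s_1-t-b$. The answer is $W$ plus at most $W$ fresh Laplace variables. By Proposition 2.3(ii), we have a base algorithm with $E_0=t+b=O(\log n)$.

**Runtime:** All lists have length $n^{O(1/c^2)}$, and $|V_1||V_2|e^{-t}\le1$. By Lemmas 3.4 and 4.1, the expected preprocessing time is $n^{1+O(1/c^2)}d$. A query computes two home cells and makes two lookups.

### 4.3 The range $3<c<100$

If $c\ge4$, first replace $c$ by $4$. Choose $c'\in(3,c)$ and $\eta\in(0,1)$ such that $c''=(c'-\eta)/(1+\eta)>3$. Apply Lemma A.1 with $N=n$. Round the image of the query to the grid $(\eta\phi/\sqrt D)\mathbb Z^D$, which moves it by at most $\eta\phi$.

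Build the base structure of Section 3 on the images of the data, with radius $(1+\eta)\phi$ and factor $c''$. Tabulate its answers at all grid points of norm at most $2$. By a volume comparison there are $e^{O(D)}=n^{O(1)}$ of them.

This is a base algorithm with $E_0=O(\log n)$, polynomial preprocessing time and query time $n^{o(1)}d$. For $4\le c<100$ the preprocessing exponent is an absolute constant, and hence is $1+O(1/c^2)$. This completes the proof of Theorem 1.2. $\square$

## A Omitted Proofs from Section 3

### A.1 Embedding into the sphere

We use random Fourier features [RR07, BRS11], as [AIMN23] does.

**Lemma A.1.** *Fix $c>c'>1$ and a sufficiently small constant $\phi\in(0,1]$. For every $N\ge2$ there is a random map $\Phi$ from $\mathbb R^d$ to the unit sphere of $\mathbb R^D$, where $D=O(\log N)$, computable in time $O(dD)$. For each fixed pair of points, with probability at least $1-N^{-2}$:*

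- *if they are near, the angle between their images is at most $\phi$;*
- *if they are far, the distance between their images, and hence the angle, exceeds $c'\phi$.*

*Proof.* Let $s^2=\phi^2c'/c$, and draw $\omega_1,\dots,\omega_{D/2}$ independently from $\mathcal N(0,(s/r)^2I)$. Define
$$\Phi(x)=\sqrt{2/D}\,\big(\cos\langle\omega_j,x\rangle,\ \sin\langle\omega_j,x\rangle\big)_{j\le D/2}.$$
Then $\langle\Phi(x),\Phi(y)\rangle$ is an average of $D/2$ independent variables in $[-1,1]$, each with mean $\exp(-s^2\|x-y\|^2/(2r^2))$. Since $s^2<\phi^2$ and $c^2s^2>(c'\phi)^2$, Taylor expansion gives, for small $\phi$,
$$e^{-s^2/2}>\cos\phi,\qquad e^{-c^2s^2/2}<1-(c'\phi)^2/2 .$$
Both gaps are positive constants, so Hoeffding's inequality proves the lemma. $\square$

### A.2 Proof of Lemma 3.1

**Constants.** For $z>0$, put $u_1=\beta-z$ and $u_2=4\beta-z$. Let $u_*=u_2$ if (S) holds, and $u_*=0$ otherwise. As (W) and (S) are strict, we can choose $c'\in(1,c)$, $\gamma>0$ and $z\in(0,1)$ such that
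$$\sqrt\gamma+\sqrt z<\sqrt\beta,\qquad\sqrt{1+\beta}+\sqrt{1+z+u_*}<c'\sqrt\gamma. \tag{1}$$
We will show that any $\zeta<z$ works.

If $c\ge4$ and $\beta=25/c^2$, then
$$\frac{\sqrt{1+\beta}+\sqrt{1+4\beta}}{c\sqrt\beta}=\sqrt{\tfrac1{25}+\tfrac1{c^2}}+\sqrt{\tfrac1{25}+\tfrac4{c^2}}<0.86 .$$
So (S) holds, and (1) holds with $\gamma=0.81\beta$, $z=0.0081\beta$ and $c'=0.99c$. This permits $\zeta=\beta/200$.

Let $\lambda=\ln N$. For a small constant $\phi$ with $\gamma/\phi^2>u_2$, define
$$R_w=\sqrt{2\lambda(\gamma/\phi^2+w)},\qquad\vartheta(w,u)=\arccos\frac{R_{-u}}{R_w}=\arcsin\sqrt{\frac{w+u}{\gamma/\phi^2+w}} .$$
The angle $\vartheta(w,u)$ does not depend on $N$, and $\vartheta(w,u)/\phi\to\sqrt{(w+u)/\gamma}$ as $\phi\to0$. By (1), we can fix $\phi$ so small that Lemma A.1 applies and
$$\vartheta(z,0)+\phi<\vartheta(z,u_1),\qquad\vartheta(z,u_1)+\phi<\vartheta(z,u_2), \tag{2}$$
$$\vartheta(1+z,u_1)+\vartheta(1+z,u_*)<c'\phi. \tag{3}$$
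We first apply $\Phi$. From now on we condition on it and identify points with their images. This costs $N^{-2}$ in each failure probability.

**The filters.** Let $F(a)$ be the probability that a standard Gaussian exceeds $a$. Set
$$K=\lceil\sqrt\lambda\rceil,\qquad a=R_0/\sqrt K,\qquad T=\lceil\lambda^2/F(a)\rceil,\qquad V=[T]^K .$$
We have $F(a)=\Omega(e^{-a^2/2}/a)$ and $a^2=\Theta(\sqrt\lambda)$. Hence $T=N^{o(1)}$, and
$$|V|\le e^{R_0^2/2}\lambda^{O(K)}=e^{R_0^2/2}N^{o(1)}. \tag{4}$$

Draw independent vectors $g_{k,i}\sim\mathcal N(0,I_D)$ for $k\le K$ and $i\le T$. For $v\in V$, the vector $G_v=K^{-1/2}\sum_kg_{k,v_k}$ is a standard Gaussian. Define
$$L_u(x)=\Big\{v\in V:\ K^{-1/2}\sum_k\lceil\langle g_{k,v_k},x\rangle\rceil\ge R_{-u}\Big\}.$$
These sets grow with $u$, and
$$\langle G_v,x\rangle\ge R_{-u}\ \Longrightarrow\ v\in L_u(x)\ \Longrightarrow\ \langle G_v,x\rangle\ge R_{-u}-\sqrt K. \tag{5}$$

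Let the $k$th coordinate of $h(x)$ be the first index $i$ that maximizes $\langle g_{k,i},x\rangle$. Let $A(x)=L_{u_1}(x)$ and $Q(x)=L_{u_2}(x)$, with two exceptions. A list that exceeds its permitted length is replaced by the empty list. If some $\|g_{k,i}\|$ exceeds $\lambda$, which has probability $N^{-\omega(1)}$, all lists are empty.

By (4) and (5), $\mathbb E|L_u(x)|\le N^{u+o(1)}$. So a given list is replaced with probability at most $N^{-z+o(1)}$. Each maximum defining $h(q)$ is at least $a$, except with probability $(1-F(a))^T\le e^{-\lambda^2}$. Hence $h(q)\in L_0(q)$ with probability $1-N^{-\omega(1)}$.

**Running time.** Unless all lists are declared empty, the rounded scores are integers of magnitude $O(\lambda)$. Given $x$, dynamic programming counts, for each $k$ and each possible sum, the suffixes $(v_k,\dots,v_K)$ whose rounded scores have that sum. This takes time $T\lambda^{O(1)}$. The counts give $|L_u(x)|$, and they give its $i$th element in lexicographic order one coordinate at a time.

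**The triangle inequality.** Fix $x$ and $q$, and let $\Pi$ be the orthogonal projection onto a two-dimensional subspace $P$ that contains them. Let $\mathcal E_w$ be the event that $\|\Pi G_v\|\le R_w$ for all $v\in V$. By (4), it fails with probability at most $|V|e^{-R_w^2/2}\le N^{-w+o(1)}$.

On $\mathcal E_w$, associate with each cell the unit vector
$$\tilde G_v=\frac1{R_w}\Big(\Pi G_v,\ \sqrt{R_w^2-\|\Pi G_v\|^2}\Big)\in P\oplus\mathbb R .$$
For $y\in\{x,q\}$, its angle to $y$ is $\theta_v(y)=\arccos(\langle G_v,y\rangle/R_w)$. The spherical triangle inequality gives
$$|\theta_v(x)-\theta_v(q)|\le\angle(x,q)\le\theta_v(x)+\theta_v(q).$$
Since $\sqrt K=o(R_w)$, the implications (5) become
$$\theta_v(y)\le\vartheta(w,u)\ \Longrightarrow\ v\in L_u(y)\ \Longrightarrow\ \theta_v(y)\le\vartheta(w,u)+o(1).$$

**Near pairs.** Take $w=z$. If $\angle(x,q)\le\phi$, then on $\mathcal E_z$ the inequalities (2) give
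$$L_0(q)\subseteq L_{u_1}(x)\subseteq L_{u_2}(q)$$
for large $N$. Adding the failure probabilities above, part 1 holds except with probability $N^{-z+o(1)}$.

**Far pairs.** Take $w=1+z$. If $\angle(x,q)>c'\phi$, then on $\mathcal E_{1+z}$ the inequality (3) gives $L_{u_1}(x)\cap L_{u_*}(q)=\emptyset$. The set $L_{u_*}(q)$ contains $L_0(q)$, and under (S) it also contains $A(q)\cup Q(q)$. Parts 2 and 3 follow, with failure probability at most $N^{-2}+N^{-1-z+o(1)}\le1/N$. $\square$

## B Lower Bounds

We use group privacy in the following form. If $X$ and $X'$ differ by adding or removing $t$ points, and $\psi$ takes values in $[0,1]$, then
$$\mathbb E\,\psi(\mathcal M(X))\le e^{\epsilon t}\big(\mathbb E\,\psi(\mathcal M(X'))+t\delta\big). \tag{6}$$
By scaling the instances, we are free to choose $r$.

### B.1 Proof of Theorem 1.3(a)

Let $t=\lfloor4E\rfloor+1$. An accurate answer exceeds $E$ if at least $t$ points are near the query, and it is at most $E$ if all points are far. We show that $\epsilon t=\Omega(\ln n/c^2)$ and $\epsilon t\ge\ln(m/3)$. The first bound gives $t\ge2$ for large $n$, so $E\ge t/8$, and the claim follows.

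**The dependence on $n$.** We may assume $\epsilon t\le0.1\ln n$. Let $s=\lfloor n^{1/3}\rfloor$, and draw $x_1,\dots,x_s$ independently and uniformly from $\{\pm1\}^d$. The dataset consists of $t$ copies of each, and $st\le n$. Set $r=\sqrt d/c$. Then near means Hamming distance at most $d/(4c^2)$, and far means Hamming distance more than $d/4$.

Given the published structure, let $f(q)\in[0,1]$ be the probability that its answer at $q\in\{\pm1\}^d$ exceeds $E$. Let $\bar f$ be the average of $f$ over the cube. A uniform query is far from all the points except with probability $se^{-d/8}=o(1)$, so $\mathbb E\bar f\le1/3+o(1)$.

Flipping each coordinate of $x_i$ with probability $1/(8c^2)$ gives a query that is near $x_i$ with probability $1-o(1)$. Let $T_\theta$ be the corresponding noise operator, with $\theta=1-1/(4c^2)$. It multiplies the Fourier coefficients of degree $j$ by $\theta^j$. The function $g=T_\theta f-\bar f$ satisfies $|g|\le1$ and
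$$\mathbb E\,\frac1s\sum_ig(x_i)\ge\frac13-o(1). \tag{7}$$

Let $k=\lfloor d/1000\rfloor$. Write $g=g_{\rm lo}+g_{\rm hi}$, where $g_{\rm lo}$ contains the degrees $1,\dots,k$. The number of characters $\chi$ of these degrees is $\Lambda\le(ed/k)^k=O(n^{0.08})$. By Cauchy–Schwarz, however $g$ depends on the points,
$$\mathbb E\,\Big|\frac1s\sum_ig_{\rm lo}(x_i)\Big|\le\mathbb E\Big(\sum_\chi\Big(\frac1s\sum_i\chi(x_i)\Big)^2\Big)^{1/2}\le\sqrt{\Lambda/s}=o(1).$$

The other part satisfies $\|g_{\rm hi}\|_2\le\theta^k$ and $|g_{\rm hi}|\le1+\sqrt\Lambda$. If the $t$ copies of $x_i$ are deleted, the structure becomes independent of $x_i$. So (6) gives
$$\mathbb E|g_{\rm hi}(x_i)|\le e^{\epsilon t}\big(\theta^k+t\delta(1+\sqrt\Lambda)\big)=e^{\epsilon t}\theta^k+o(1),$$
where we used $e^{\epsilon t}\le n^{0.1}$, $t\le\sqrt n\ln n$ and $\delta\le1/n$. Comparing with (7), we get $e^{\epsilon t}\theta^k\ge1/4$. Hence $\epsilon t\ge k/(4c^2)-\ln4=\Omega(\ln n/c^2)$.

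**The dependence on $m$.** This is the usual packing argument [HT10]. If $t>n$, then $\epsilon t\ge\sqrt n\ge\ln m$. Otherwise take pairwise far queries $q_1,\dots,q_m$, and let $X_i$ consist of $t$ copies of $q_i$. Let $G_i$ be the event that the $i$th answer, and no other, exceeds $E$. These events are disjoint, so some $G_i$ has probability at most $1/m$ on the empty dataset. On $X_i$ it has probability at least $2/3$. By (6),
$$2/3\le e^{\epsilon t}(1/m+t\delta)\le2e^{\epsilon t}/m. \qquad\square$$

### B.2 Proof of Theorem 1.3(b)

**Points and lines.** Over $\mathbb F_{256}$ there are function fields of genus $g\to\infty$ with $(15-o(1))g$ rational places [GS95]. Take one with distinct rational places $P_\infty,P_1,\dots,P_\ell$, where $\ell=10g$.

Let $C$ and $C'$ be the spaces of functions with no poles except one at $P_\infty$, of order at most $2g$ and $4g$ respectively. By Riemann–Roch, their dimensions are $g+1$ and $3g+1$. The product of two elements of $C$ lies in $C'$, and a nonzero element of $C'$ vanishes at no more than $4g$ of the places $P_j$.

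A *point* is a pair $(x,y)\in C\times C'$, and a *line* is a pair $(a,b)\in C\times C'$. They are incident if $y=ax+b$. Put $\Delta=|C|$ and $U=|C||C'|\le\Delta^4$. There are $U$ points and $U$ lines. Each line has $\Delta$ points, each point is on $\Delta$ lines, and two distinct lines share at most one point.

We map points and lines to unit vectors with coordinates indexed by $[\ell]\times\mathbb F_{256}^2$. A point becomes the normalized indicator of the triples $(j,x(P_j),y(P_j))$. A line becomes the normalized indicator of the triples $(j,w,a(P_j)w+b(P_j))$ with $w\in\mathbb F_{256}$. Their inner product is $1/16$ times the fraction of the places $P_j$ at which $y-ax-b$ vanishes.

The squared distance is therefore $15/8$ for an incident pair, and at least $1.95$ otherwise. With $r^2=15/8$ and $c\le1.01$, incident pairs are near and all other point–line pairs are far. Let $n=U^3$, and use the $m=U$ lines as queries. The dimension is $O(\log n)$.

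**A random dataset.** Set
$$k=\tfrac14\ln\Delta,\qquad\pi=k/\Delta,\qquad\mu=\Big\lfloor\frac{\ln\Delta}{2\epsilon}\Big\rfloor,\qquad\omega=(1-\pi)^{\Delta-1}\ge\Delta^{-1/2}.$$
For a set $S$ of points, let $X_S$ contain $\mu$ copies of each, so $|X_S|\le\mu U\le n$. Choose $S$ by including each point independently with probability $\pi$.

Call a line *empty* if it misses $S$. Call $S$ *regular* if $\pi U/2\le|S|\le2\pi U$ and every point outside $S$ is on between $\omega\Delta/2$ and $2\omega\Delta$ empty lines. Given that a point is outside $S$, its number of empty lines is $\mathrm{Bin}(\Delta,\omega)$, because its lines are otherwise disjoint. Since $\omega\Delta\ge\sqrt\Delta$, Chernoff bounds and a union bound show that $S$ is regular with probability $1-o(1)$.

By double counting, a regular $S$ has at most $2\omega U$ empty lines. Any set $S'$ has at least $|S'\setminus S|\,\omega\Delta/2$ incidences with them. Thus
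$$|S'\setminus S|\ge\pi U/4\ \Longrightarrow\ \text{some empty line contains at least }k/16\text{ points of }S'. \tag{8}$$

**Reconstruction.** Suppose $E<\mu k/64$. Given the answers, let $S'$ be the first set with $\pi U/2\le|S'|\le2\pi U$ for which they are all accurate on $X_{S'}$. If there is none, let $S'=\emptyset$.

With probability at least $1/2$, the set $S$ is regular and the answers are accurate on $X_S$, and then such a set $S'$ exists. A line as in (8) would have an answer that is both at most $E$ and at least $\mu k/32-E$, which is impossible. So $|S\cap S'|\ge\pi U/4$ in this case, and
$$\mathbb E|S\cap S'|\ge\pi U/8 .$$

On the other hand, $e^{\epsilon\mu}\le\sqrt\Delta$. For each point $p$, (6) gives
$$\mathbb P[p\in S'\mid p\in S]\le\sqrt\Delta\,\big(\mathbb P[p\in S'\mid p\notin S]+\mu\delta\big)\le\sqrt\Delta\,\big(2\,\mathbb P[p\in S']+\mu\delta\big).$$
Multiply by $\pi$ and sum over $p$. Using $|S'|\le2\pi U$, we obtain
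$$\mathbb E|S\cap S'|\le\pi U\sqrt\Delta\,(4\pi+\mu\delta)=o(\pi U),$$
a contradiction. Hence $E\ge\mu k/64=\Omega(\ln^2n/\epsilon)$. $\square$

## C Extensions

**$\ell_p$ balls.** Let $1\le p\le2$. In Lemma A.1, give $\omega_j$ independent symmetric $p$-stable coordinates, scaled so that
$$\mathbb E\cos\langle\omega_j,w\rangle=\exp\big(-s^2\|w\|_p^p/(2r^p)\big).$$
The proof is unchanged, with $c^{p/2}$ in place of $c$. Our algorithms use the input metric only through this lemma, so Theorems 1.1 and 1.2 hold with the same substitution. So does Theorem 1.3(a), since $\|x-q\|_p^p$ is proportional to Hamming distance on the cube. For $c^p\ge16$ and constant $\alpha$, in the parameter range of that theorem, the optimal error is therefore $\Theta\big((\ln n/c^p+\ln m)/\epsilon\big)$.

**Near-linear preprocessing.** Suppose a curator keeps the structure and publishes only the answers to non-adaptive queries $q_1,\dots,q_m$, which arrive one at a time. Let $c\ge8$ and $\nu=\max(n,m)$. Apply Lemma 3.1 with factor $c/2$, $\beta=100/c^2$ and $N=\nu^4$. Preprocessing only counts the points in each home cell.

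Run $\mathrm{PEEL}$ online on the ordered set $[m]$, with $t=2\ln\nu$ and lists $\{i:h(x)\in A(q_i)\}$. When index $i$ opens, it receives the weight $|S_i|+\mathrm{Lap}$ and *claims* all unclaimed cells of $A(q_i)$. Thus $|S_i|$ is found by adding the counts of the unclaimed cells of $A(q_i)$. The answer to $q_i$ is the total weight of the distinct indices $j\le i$ that have claimed a cell of $A(q_i)$. By Lemma 3.2, the sequence of answers is $2$-add-DP.

Except with probability $O(1/\nu)$, three things hold:

- all $|Z_j|$ are at most $t$;
- $h(x)\in A(q_j)$ implies $\|x-q_j\|\le cr/2$;
- $A(q_i)\cap A(q_j)\ne\emptyset$ implies $\|q_i-q_j\|\le cr/2$.

Then every summed $S_j$ is nonempty and lies in $B(q_i,cr)$. Among the points with $h(x)\in A(q_i)$, at most $2t$ go uncounted. By Lemma 3.1(1) and Markov's inequality, these points include a $1-\alpha$ fraction of the near points with probability $1-\nu^{-\Omega_c(1)}$.

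Proposition 2.3(ii) and the proof of Lemma 3.5, with $\nu$ in place of $n$, now give $(\epsilon,0)$-DP answers with additive error $O_c(\ln(nm)/(\alpha\epsilon))$. The preprocessing time is $nd\,\nu^{o(1)}$ and the query time is $d\,\nu^{O(1/c^2)}$.
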